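\documentclass[conference,10pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Very Pliable Index Codes Gain Nothing in Asymptotic Rate, but Can Gain Any Factor on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A very-pliable index code must deliver some new message to each receiver, and which message this is may depend on the message values. Ong and Vellambi showed that this freedom lowers the rate of one instance from $2$ to about $1.73$ on a small alphabet, and that the gain disappears on large alphabets when the side-information sets are the singletons. We prove that, for every instance, the very-pliable rate converges to the optimal pliable rate as the alphabet grows. On finite alphabets, however, the gain has no bound. For every positive integer $r$ and every $\epsilon>0$, we construct an instance whose pliable rate is exactly $r$ on all alphabets, and which has a zero-error very-pliable code of rate below $1+\epsilon$ on a suitable alphabet. For $r\geq2$, the $\epsilon$ cannot be removed. With binary messages, the construction gives $n$-receiver instances where pliable codes need $\Theta(\log n)$ bits and very-pliable codes need only $O(\log\log n)$ bits.
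\end{abstract}

\section{Introduction}

A user of a content feed, or a worker in a distributed learning system, is often content with any item that it has not yet seen. A sender that serves many such receivers can use their indifference to shorten its broadcast.

Index coding~\cite{bbjk} gives a setting in which to measure this saving. A sender broadcasts to receivers that each hold some of the messages and demand a particular one. In \emph{pliable} index coding~\cite{bf}, the code designer chooses the demands. Every pliable instance with $n$ receivers can be served at rate $O(\log^2 n)$~\cite{sf}, and decoding-chain arguments give the exact rate for several classes of instances~\cite{lt,ovsk}.

Ong and Vellambi~\cite{ov} went further and let the index of the decoded message vary with the message realisation. They called the resulting codes \emph{very pliable} (VP). They proved that the VP rate is at least one, and that linear VP codes are no better than linear pliable codes. Their main results concern the instances whose side-information sets are all the singletons, where the pliable rate is $2$. For three messages and alphabet size four, a computer search found a VP code of rate about $1.7297$. A counting argument showed that the asymptotic VP rate of these instances is nevertheless $2$.

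This leaves two questions. Can VP codes beat pliable codes asymptotically on some other instance? How large can their advantage be on a finite alphabet? This paper answers both.

\subsection{Contributions}

We prove the following for zero-error codes with $m$ messages and $n$ receivers:
\begin{enumerate}
\item For every instance, the VP rate converges to the optimal pliable rate as the alphabet grows (Theorem~\ref{thm:limit}).
\item The Shannon-type lower bound for pliable codes holds for VP codes on every alphabet, with a loss of at most $m^3+m^2$ bits in codeword length (Theorem~\ref{thm:shannon}).
\item For every positive integer $r$ and every alphabet size $k$, there is an explicit instance with pliable rate exactly $r$ that has a VP code with at most $5^{\lceil\log_2 r\rceil}k$ codewords, against $k^r$ for pliable codes (Theorem~\ref{thm:gap}). So the best VP rate can be arbitrarily close to one while the pliable rate is arbitrarily large. It equals one only if the pliable rate does (Theorem~\ref{thm:one}).
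\item If the pliable rate is $r$ and equals the decoding-chain bound, VP codes save at most $r\log_2(em/r)$ bits relative to that rate. For even $r$, there are instances that attain this saving within a factor of $2+o(1)$ as $m/r\to\infty$ (Theorem~\ref{thm:saving}).
\end{enumerate}

Result~1 extends \cite[Theorem~4]{ov} from one family to all instances. It follows by keeping the realisations that share one decoding choice, and then applying the product-and-covering argument of Alon et al.~\cite{ahlsw} (see also~\cite{ak}). Result~2 concerns the linear-programming bound studied in~\cite{bkl-lp}. Its proof applies information inequalities to a single realisation, in the spirit of~\cite{hrsv}.

Result~3 replaces the ratio of about $1.16$ behind \cite[Theorem~3 and Corollary~1]{ov} by an unbounded one. Results~3 and~4 use a device that conveys one of many symbols, chosen by the sender, with a short label. Its basic step is a decomposition of a complete bipartite graph into star forests, a problem studied by Egawa et al.~\cite{efnu}. We amplify the resulting gain by substituting instances into one another, as was done for index coding with lexicographic products~\cite{bkl-lex}. The matching pliable converse is a parity argument.

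\section{Problem Formulation}\label{sec:formulation}

We write $[a:b]=\{a,\dots,b\}$ and $x_S=(x_i:i\in S)$. Logarithms are to base two, and $\Z_k$ denotes the integers modulo $k$.

The model is that of~\cite{ov}. A sender has $m$ messages $x=(x_1,\dots,x_m)\in\Z_k^m$, where $k\geq2$. An instance is a non-empty family $\mathbb{U}$ of $n$ proper subsets of $[1:m]$, and receiver $H\in\mathbb{U}$ knows $x_H$. We call $R=[1:m]\setminus H$ the \emph{request set} of this receiver, and usually specify an instance by its family $\cR$ of request sets.

A VP code of size $t$ consists of
\begin{itemize}
\item an encoder $\E$ from $\Z_k^m$ to a set of $t$ codewords;
\item for each $H\in\mathbb{U}$, a decoder that, for every $x$, maps $(\E(x),x_H)$ to a pair $(i,x_i)$ with $i\notin H$.
\end{itemize}
The code is \emph{pliable} if the index $i$ depends only on $H$. Let $t_k$ and $s_k$ be the least sizes of a VP code and of a pliable code, respectively. The optimal rates are
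\begin{equation}
\alpha_k:=\frac{\log t_k}{\log k},\qquad \beta_k:=\frac{\log s_k}{\log k}.
\end{equation}
Put $\alpha_*:=\inf_k\alpha_k$ and $\alpha_\infty:=\liminf_{k\to\infty}\alpha_k$, and define $\beta_*$ and $\beta_\infty$ likewise. By \cite[Theorem~1]{ov} and the definitions,
\begin{equation}\label{eq:basic}
1\leq\alpha_k\leq\beta_k\quad\text{for all }k\geq2.
\end{equation}

\begin{example}\label{eg:cycle}
For $M\geq1$, the \emph{odd cycle} $\cC_M$ has $2M+1$ messages, which we index by $[0:2M]$. Its request sets are the edges $\{v,v+1\}$ for $0\leq v<2M$, together with $\{2M,0\}$. In $\cC_1$ each receiver knows one message out of three. This is the instance on which the gain in~\cite{ov} was found.
\end{example}

A \emph{decoding choice} is a map $d$ with $d(R)\in R$ for all $R\in\cR$. There are $D:=\prod_{R\in\cR}|R|$ decoding choices. In a VP code, each realisation $x$ has its own decoding choice $d_x$, which lists the indices decoded at $x$. A decoder gives equal outputs on equal inputs, so for every request set $R$,
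\begin{equation}\label{eq:key}
\left.\begin{array}{l}\E(y)=\E(x),\\ y_i=x_i\text{ for all }i\notin R\end{array}\right\}
\Longrightarrow\ y_{d_x(R)}=x_{d_x(R)}.
\end{equation}

A set $I$ of messages is a \emph{chain} for $d$ if its elements can be listed as $i_1,\dots,i_r$ so that, for each $j$, some $R_j\in\cR$ satisfies
\begin{equation}\label{eq:chain}
d(R_j)=i_j,\qquad\{i_j,\dots,i_r\}\subseteq R_j.
\end{equation}
The empty set is a chain. Chains are the acyclic sets that underlie the converses in~\cite{bbjk,lt,ovsk}. The \emph{decoding-chain bound} is the largest $r$ such that every decoding choice has a chain of size $r$.

\section{Results}

\begin{theorem}\label{thm:limit}
For every instance and every $k\geq2$,
\begin{equation}\label{eq:limit}
\alpha_k\geq\beta_*-\frac{\log D}{\log k}.
\end{equation}
Consequently, $\alpha_k$ converges, and $\alpha_\infty=\beta_\infty=\beta_*$.
\end{theorem}

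\begin{IEEEproof}[Proof of Theorem~\ref{thm:limit}]
Call a set of realisations \emph{$d$-decodable} if, for every $R\in\cR$, any two of its members that agree outside $R$ also agree at $d(R)$. A cover of all realisations by $s$ such sets, with the same $d$, gives a pliable code of size $s$: the sender names a set that contains $x$.

Take a VP code of size $t_k$, and group the realisations by the pair $(\E(x),d_x)$. Some group $A$ has density
\[
\rho:=|A|/k^m\geq1/(t_kD).
\]
By \eqref{eq:key}, $A$ is $d$-decodable for the choice $d$ that its members share.

Now let each message take values in $\Z_k^\ell$, so that a realisation is an $\ell$-tuple of elements of $\Z_k^m$. The set $A^\ell$ is $d$-decodable and has density $\rho^\ell$. The same is true of its translates. Choose $s=\lfloor\rho^{-\ell}m\ell\ln k\rfloor+1$ translates independently and uniformly. The expected number of uncovered realisations is at most $k^{m\ell}\exp(-s\rho^\ell)<1$, so some choice covers them all. Hence
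\[
k^{\ell\beta_*}\leq s_{k^\ell}\leq(t_kD)^\ell\, m\ell\ln k+1 .
\]
Taking $\ell$-th roots and letting $\ell\to\infty$ gives $k^{\beta_*}\leq t_kD$, which is \eqref{eq:limit}.

Pliable codes can be repeated, and can be restricted to smaller alphabets. Thus $\log s_k\leq\lceil\log k/\log q\rceil\log s_q$ for every $q\geq2$. It follows that $\limsup_k\beta_k\leq\beta_q$ for every $q$, so $\beta_k\to\beta_*$. By \eqref{eq:basic} and \eqref{eq:limit}, $\alpha_k\to\beta_*$ as well.
\end{IEEEproof}

The loss $\log D$ in \eqref{eq:limit} can be exponential in $m$. We next show that a polynomial loss suffices for the bound given by Shannon-type inequalities. Call a real function $h$ on the subsets of $[1:m]$ \emph{feasible} if
\begin{itemize}
\item $h$ is non-decreasing and submodular, with $h(\emptyset)=0$;
\item $h(\{i\})\leq1$ for all $i$;
\item each $H\in\mathbb{U}$ has some $i\notin H$ with $h(H\cup\{i\})=h(H)$.
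\end{itemize}
The Shannon-type bound is $\lambda:=m-\max_h h([1:m])$, where the maximum is over feasible $h$. Submodularity gives $\lambda\geq0$. For a pliable code and uniform messages $X$, the function $S\mapsto\mathrm{H}(X_S\mid\E(X))/\log k$ is feasible, so $\lambda\leq\beta_*$. For a VP code this function need not be feasible, but the bound survives.

\begin{theorem}\label{thm:shannon}
For every instance and every $k\geq2$,
\begin{equation}
\alpha_k\geq\lambda-\frac{m^3+m^2}{\log k}.
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:shannon}]
In a VP code of size $t_k$, some codeword has a pre-image $A$ with $|A|\geq k^m/t_k$. Let $X$ be uniform on $A$, and write $P(x_S)=\Pr(X_S=x_S)$. Consider the positive random variables
\[
\frac{1}{kP(X_i)}\quad\text{and}\quad
\frac{P(X_{S\cup\{i\}})\,P(X_{S\cup\{j\}})}{P(X_S)\,P(X_{S\cup\{i,j\}})},
\]
the first for every $i$, and the second for every $S$ and all $i<j$ outside $S$. Summing over the support shows that each has mean at most one. There are at most $4^m$ of them, so at some $x\in A$ they are all at most $4^m$.

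Fix this $x$, and define
\[
f(S):=-\log P(x_S)-m|S|(|S|-1).
\]
Then $f(\emptyset)=0$ and $f(\{i\})\leq\log k+2m$. The function $s\mapsto ms(s-1)$ has second difference $2m=\log4^m$, so
\[
f(S)+f(S\cup\{i,j\})\leq f(S\cup\{i\})+f(S\cup\{j\})
\]
for all distinct $i,j\notin S$. Thus $f$ is submodular. Define
\[
h(S):=\min_{T\supseteq S}f(T)-\min_Tf(T).
\]
This function is non-decreasing, and $h(\emptyset)=0$. It is submodular, as one sees by taking the union and the intersection of two minimising sets. We need three further properties.

First, let receiver $H$ decode index $i$ at $x$. For $T\supseteq H$, \eqref{eq:key} gives $P(x_{T\cup\{i\}})=P(x_T)$, and so $f(T\cup\{i\})\leq f(T)$. Hence $h(H\cup\{i\})=h(H)$.

Second, let $T$ minimise $f$. If $i\in T$, then $h(\{i\})=0$. Otherwise,
\[
h(\{i\})\leq f(T\cup\{i\})-f(T)\leq f(\{i\})\leq\log k+2m.
\]

Third, $h([1:m])\geq f([1:m])=\log|A|-m^2(m-1)$.

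The first two properties show that $h/(\log k+2m)$ is feasible. The third then gives
\[
\log|A|-m^2(m-1)\leq(m-\lambda)\log k+2m^2.
\]
Therefore $\log t_k\geq m\log k-\log|A|\geq\lambda\log k-m^3-m^2$.
\end{IEEEproof}

We now turn to the gain on finite alphabets. The next two lemmas supply the converses for our constructions.

\begin{lemma}\label{lem:chain}
Let $\cF$ be a family of $r$-element sets of messages. If every decoding choice has a chain in $\cF$, then $\beta_k\geq r$ and $t_k\geq k^r/|\cF|$ for all $k\geq2$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:chain}]
Take a VP code of size $t$. For each $x$, choose a chain $I(x)\in\cF$ for $d_x$. Suppose that $\E(y)=\E(x)$ and that $y$ agrees with $x$ outside $I(x)$. Applying \eqref{eq:key} to $R_1,\dots,R_r$ in \eqref{eq:chain}, in this order, gives $y=x$. So $x$ is determined by $\E(x)$, the set $I(x)$, and the $m-r$ entries outside $I(x)$. Hence $k^m\leq t|\cF|k^{m-r}$. For a pliable code, one chain serves for all $x$, and we get $k^m\leq tk^{m-r}$.
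\end{IEEEproof}

Let $w_\cR(I)$ be the number of request sets that contain $I$. Call $\cR$ \emph{$r$-even} if $|\cR|$ is odd and $w_\cR(I)$ is even whenever $1\leq|I|<r$. For example, every odd cycle is $2$-even.

\begin{lemma}\label{lem:parity}
In an $r$-even instance, every decoding choice has a chain of size $r$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:parity}]
Fix $d$. Every subset of a chain is a chain. If a chain $I$ lies in $R\in\cR$ and $d(R)\notin I$, then $I\cup\{d(R)\}$ is a chain, with $d(R)$ listed first. Adding or removing $d(R)$ therefore pairs up the chains inside $R$, so each request set contains an even number of chains.

It follows that $\sum_Iw_\cR(I)$, taken over all chains, is even. The empty chain contributes the odd number $|\cR|$. So $w_\cR(I)$ is odd for some non-empty chain $I$. This chain has at least $r$ elements, and any $r$ of them form a chain.
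\end{IEEEproof}

Our codes rest on the following device. A \emph{selector} for $N$ symbols from an alphabet of size $q$ assigns to each $z=(z_1,\dots,z_N)$ a position $J(z)\in[1:N]$ and a label $\Phi(z)$. We require that, for every $i$, the pair $(J(z),z_{J(z)})$ be a function of $\Phi(z)$ and $(z_j:j\neq i)$. In words, an observer who sees the label and lacks at most one symbol learns the selected position and the symbol there.

\begin{lemma}\label{lem:selector}
If $N$ is a power of two, there is a selector with at most $\lceil q/N\rceil+4$ labels. In particular, five labels suffice when $N\geq q$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:selector}]
For $N=1$, use the symbol as its own label. We show that a selector for $N$ symbols with $C$ labels gives one for $2N$ symbols with $\lceil C/2\rceil+2$ labels. The lemma then follows by induction, because
\[
\left\lceil\frac{\lceil q/N\rceil+4}{2}\right\rceil+2=\left\lceil\frac{q}{2N}\right\rceil+4.
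\]

Split the $2N$ symbols into two halves, and apply the given selector to each. Let the labels be $c_1,c_2\in[0:C-1]$, and write $c_j=2a_j+b_j$ with $b_j\in\{0,1\}$. Choose a half $g$ and a new label as follows, where $\oplus$ is addition modulo two:
\begin{itemize}
\item If $a_1\neq a_2$, let $g=1+(b_1\oplus b_2)$ and use the label $a_g$.
\item If $a_1=a_2$, let $g=1$ and use the special label $(*,b_1)$.
\end{itemize}
The new selected position is the one selected within half $g$. At most $\lceil C/2\rceil+2$ labels are used.

Suppose that the observer lacks a symbol in half $j$. It can compute $c_{j'}$, where $j'$ is the other half. There are three cases.
\begin{itemize}
\item The label is $(*,b_1)$. Then $g=1$ and $c_1=2a_{j'}+b_1$.
\item The label is $a_{j'}$. Since $a_1\neq a_2$, it follows that $g=j'$.
\item The label is any other value. Then $g=j$, the label is $a_j$, and $b_j=b_{j'}\oplus(j-1)$.
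\end{itemize}
In each case the observer learns $g$ and $c_g$. It lacks at most one symbol of half $g$, so the given selector yields the selected position and its symbol.
\end{IEEEproof}

Next we combine instances. Let $\cR$ be an instance. For each of its messages $v$, let $\cR_v$ be an instance on a separate block $B_v$ of messages. \emph{Substituting} the $\cR_v$ into $\cR$ gives the instance
\[
\cR':=\Big\{\bigcup_{v\in R}V_v:\ R\in\cR,\ V_v\in\cR_v\text{ for all }v\in R\Big\}.
\]
Request sets are non-empty, so different choices give different unions. Suppose that every $|\cR_v|$ is odd. Let $I$ be any set of messages, possibly empty, and let $S=\{v:I\cap B_v\neq\emptyset\}$. Then
\begin{align}
w_{\cR'}(I)&=\sum_{R\in\cR:\,R\supseteq S}\ \prod_{v\in S}w_{\cR_v}(I\cap B_v)\prod_{v\in R\setminus S}|\cR_v|\notag\\
&\equiv w_\cR(S)\prod_{v\in S}w_{\cR_v}(I\cap B_v)\pmod 2.\label{eq:product}
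\end{align}
This is a modulo-two analogue of the composition of dual witnesses for polynomial degree~\cite{sherstov}.

Let $\cC_M(\cA,\cB)$ be the instance obtained from $\cC_M$ by substituting a copy of $\cA$ at each even vertex and a copy of $\cB$ at each odd vertex.

\begin{lemma}\label{lem:cycle}
The instance $\cC_M(\cA,\cB)$ has the following properties, where all codes use the same message alphabet.
\begin{enumerate}
\item If $\cA$ is $a$-even and $\cB$ is $b$-even, with $a\geq b\geq1$, then it is $(a+b)$-even.
\item If $\cA$ and $\cB$ have VP codes of sizes $\tau$ and $\sigma$, with $\tau\geq\sigma$, and $N\leq M$ is a power of two, then it has a VP code of size at most $\tau(\lceil\sigma/N\rceil+4)$.
\item If these two codes are pliable, then it has a pliable code of size $\tau\sigma$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cycle}]
Taking $I=\emptyset$ in \eqref{eq:product} shows that the number of request sets is odd. Suppose that a non-empty set $I$ lies in an odd number of them. By \eqref{eq:product}, $S$ lies in an odd number of edges, so $S$ is an edge. Also by \eqref{eq:product}, $I$ has at least $a$ elements in each copy of $\cA$ that it meets, and at least $b$ in each copy of $\cB$ that it meets. No edge joins two odd vertices, so $|I|\geq a+b$. This proves Part~1.

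For Part~2, encode each block $B_v$ with its own code, and regard the resulting codeword $y_v$ as an element of $\Z_\tau$. Apply Lemma~\ref{lem:selector}, with $q=\sigma$, to $(y_1,y_3,\dots,y_{2N-1})$. Let $c$ be the odd vertex that is selected, and put
\[
T_c:=\{v\text{ even}:v<c\}\cup\{v\text{ odd}:v>c\}.
\]
Every edge other than $\{c,c+1\}$ has exactly one vertex in $T_c$. For $\{v,v+1\}$ with $v<c$ it is the even vertex, for $v>c$ it is the odd vertex, and for $\{2M,0\}$ it is $0$. The sender broadcasts the selector's label and
\begin{equation}\label{eq:sum}
\sum_{v\in T_c}y_v\in\Z_\tau.
\end{equation}

Consider a receiver with request set $V_u\cup V_v$, where $\{u,v\}$ is an edge. It knows all the other blocks, and hence their codewords. At most one of $u$ and $v$ is odd, so the label tells it $c$ and $y_c$. If its edge is $\{c,c+1\}$, it now has the codeword of one of its two blocks. Otherwise, it can form $T_c$, and exactly one term of \eqref{eq:sum} belongs to its two blocks. It finds this term by subtraction. In either case it holds one of the two codewords, say $y_u$, and knows the messages in $B_u\setminus V_u$. The decoder for $V_u$ then gives it a new message.

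For Part~3, fix $c=1$ and send $y_1$ in place of the label. Each receiver then always decodes in the same block, and hence always decodes the same message.
\end{IEEEproof}

With one message in each block, this determines the least size of a VP code for every odd cycle up to an absolute constant factor.

\begin{theorem}\label{thm:cycle}
For the odd cycle with $m\geq3$ messages and for every $k\geq2$, we have $\beta_k=2$ and
\begin{equation}
\max\{k,\,k^2/m\}\leq t_k\leq 4k^2/m+5k.
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cycle}]
By Lemma~\ref{lem:parity}, every decoding choice has a chain of size two. By \eqref{eq:chain}, this chain is one of the $m$ edges. Lemma~\ref{lem:chain} and \eqref{eq:basic} give the lower bounds.

For the upper bounds, apply Lemma~\ref{lem:cycle} with $\cA=\cB=\{\{1\}\}$ and $\tau=\sigma=k$. Let $N$ be the largest power of two not exceeding $M=(m-1)/2$. Then $N\geq(M+1)/2>m/4$.
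\end{IEEEproof}

On a long cycle, the pliable rate doubles while the number of VP codewords is multiplied by at most five. Repeating this step gives our main separation.

\begin{theorem}\label{thm:gap}
For all integers $r\geq1$ and $k\geq2$, there is an instance such that $\beta_q=r$ for every $q\geq2$, and
\begin{equation}\label{eq:gap}
t_k\leq5^{\lceil\log r\rceil}\,k .
\end{equation}
Its number of receivers satisfies $4^{r-1}\leq n\leq(20k)^{2r}$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
Fix $k$. We construct, by induction on $r$, an $r$-even instance $\cA_r$ that satisfies \eqref{eq:gap} and has a pliable code of size $q^r$ for every alphabet size $q$. Lemmas~\ref{lem:chain} and~\ref{lem:parity} then give $\beta_q=r$.

Let $\cA_1=\{\{1\}\}$, and send its only message uncoded. For $r\geq2$, put
\[
a=\lceil r/2\rceil,\quad b=\lfloor r/2\rfloor,\quad\ell=\lceil\log r\rceil,\quad\tau=5^{\ell-1}k.
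\]
Let $N$ be the least power of two with $N\geq\tau$, and define
\[
\cA_r:=\cC_N(\cA_a,\cA_b).
\]
Since $b\leq a\leq2^{\ell-1}$, both $\cA_a$ and $\cA_b$ have VP codes of size $\tau$ (some codewords may be unused). By Lemma~\ref{lem:cycle}, $\cA_r$ is $r$-even, has a VP code of size at most $5\tau=5^\ell k$, and has a pliable code of size $q^aq^b=q^r$ for every $q$.

It remains to bound $n_r:=|\cA_r|$. We have $n_1=1$ and
\[
n_r=2Nn_an_b+n_a^2.
\]
As $N\geq2$, induction gives $n_r\geq4^{r-1}$. For the upper bound, let $u_\ell:=5^{-\ell}(20k)^{2^\ell-1}$. This sequence is increasing, with $u_0=1$ and $u_\ell=4\cdot5^{\ell-1}k\,u_{\ell-1}^2$. Since $2N+1\leq4\tau$, induction gives $n_r\leq u_{\lceil\log r\rceil}\leq(20k)^{2r}$.
\end{IEEEproof}

Three choices of $k$ in Theorem~\ref{thm:gap} give the following.

\begin{corollary}\label{cor:gap}
\mbox{}
\begin{enumerate}
\item For every integer $r\geq1$ and every $\epsilon>0$, some instance has
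\begin{equation}
\alpha_*<1+\epsilon\quad\text{and}\quad\alpha_\infty=\beta_*=r.
\end{equation}
\item For infinitely many $n$, some instance with $n$ receivers has $\beta_2=\beta_*=\Theta(\log n)$ and $\alpha_2=O(\log\log n)$.
\item For infinitely many $n$, some instance with $n$ receivers has $\alpha_*<6$ and $\beta_*=\Omega(\log n/\log\log n)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:gap}]
By \eqref{eq:gap},
\[
\alpha_k\leq1+\frac{\lceil\log r\rceil\log5}{\log k}.
\]
For Part~1, take $k$ large, and apply Theorem~\ref{thm:limit} to the resulting instance. For Part~2, take $k=2$, so that $r=\Theta(\log n)$. For Part~3, take $k=r\geq2$. Then $\alpha_k\leq1+2\log5<6$. Also $r\leq\log n$, so $\log n\leq2r\log(20\log n)$.
\end{IEEEproof}

\begin{remark}
By \cite[Theorem~2]{ov}, linear VP codes and linear pliable codes have the same optimal rates. So linear VP codes need rate at least $r$ on these instances, and can be suboptimal by any factor. For every instance, \eqref{eq:basic} and~\cite{sf} give $\beta_*/\alpha_*=O(\log^2n)$. We do not know where the worst-case ratio lies between this bound and that of Part~3.
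\end{remark}

The $\epsilon$ in Corollary~\ref{cor:gap} cannot be removed when $r\geq2$.

\begin{theorem}\label{thm:one}
For every instance, $\alpha_*=1$ if and only if $\beta_*=1$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
If $\beta_*=1$, then $\alpha_*=1$ by \eqref{eq:basic}. Suppose now that $\alpha_*=1<\beta_*$. Since $\alpha_k\to\beta_*$, the infimum $\alpha_*$ is attained. So for some $k$ there is a VP code of size $k$.

Fix a realisation $x$ and a request set $R$. There are $k^{|R|}$ realisations that agree with $x$ outside $R$. By \eqref{eq:key}, each of the $k$ codewords accounts for at most $k^{|R|-1}$ of them, and hence for exactly that many. Thus, among them, $\E(y)=\E(x)$ holds if and only if $y_{d_x(R)}=x_{d_x(R)}$.

Let $T$ be the set of $i$ such that adding one to $x_i$ changes $\E(x)$. We have shown that $T\cap R=\{d_x(R)\}$ for every $R\in\cR$. Therefore $y\mapsto\sum_{i\in T}y_i$ is the encoder of a pliable code of rate one, a contradiction.
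\end{IEEEproof}

Finally, we sharpen the $1/\log k$ term of \eqref{eq:limit} for instances where the decoding-chain bound is tight.

\begin{theorem}\label{thm:saving}
If the decoding-chain bound of an instance is $r$, then for all $k\geq2$,
\begin{equation}\label{eq:saving-lower}
\alpha_k\geq r-\frac{r\log(em/r)}{\log k}.
\end{equation}
Conversely, for every even $r\geq2$ and every odd $g\geq3$, there is such an instance with $m=gr/2$ and $\beta_*=r$ for which
\begin{equation}\label{eq:saving-upper}
\alpha_k\leq r-\frac{r\log(2m/(9r))}{2\log k}\quad\text{for all }k\geq g.
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:saving}]
For \eqref{eq:saving-lower}, apply Lemma~\ref{lem:chain} to the family of all $r$-element sets, and use $\binom mr\leq(em/r)^r$.

For \eqref{eq:saving-upper}, let $\cR$ consist of all non-empty subsets of $[1:r/2]$, and substitute a cycle of length $g$ for each of its messages. The number $|\cR|$ is odd. For non-empty $S$, the number $w_\cR(S)=2^{r/2-|S|}$ is odd only if $S=[1:r/2]$. Each cycle is $2$-even, so the new instance is $r$-even by \eqref{eq:product}. By Lemma~\ref{lem:parity}, its decoding-chain bound is at least $r$.

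Sending a codeword for each of the $r/2$ cycles satisfies every receiver. The pliable codes of Theorem~\ref{thm:cycle} give rate $r$ in this way. By Lemma~\ref{lem:chain}, both $\beta_*$ and the decoding-chain bound therefore equal $r$. The VP codes of Theorem~\ref{thm:cycle} give $t_k\leq(9k^2/g)^{r/2}$ for $k\geq g$, which is \eqref{eq:saving-upper}.
\end{IEEEproof}

\end{document}
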